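\documentclass[onecolumn,journal,12pt]{IEEEtran}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{df}[thm]{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\pf}[1]{\par\smallskip\noindent{\bf #1:}\ }
\newcommand{\fin}{\hspace*{\fill}$\blacksquare$\par\medskip}

\begin{document}
\title{Zero-Error Asymptotics of Conversions of Algebraic Distributions
Based on Adelic R\'enyi Entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kumagai and Hayashi showed that deterministic and majorization conversions between independent and identical distributions have the same first- and second-order rates at every fixed fidelity strictly between zero and one.
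We determine the first-order rate of deterministic conversion at fidelity exactly one, for every finite source with algebraic probabilities and every finite target.
No conversion exists unless three arithmetic conditions hold.
When they hold, the rate is the smaller of two quantities.
The first compares a family of entropies in which probabilities are measured by the real, complex and non-archimedean absolute values of a number field.
The second comes from finitely many linear programs over congruence classes.
No genericity is assumed, so every coin with algebraic bias is covered.
For the golden-ratio coin, we exhibit a dense set of targets whose rate depends only on the $\ell^1$ norm of their Galois conjugate.
\end{abstract}

\begin{IEEEkeywords}
Random number conversion, Zero-error asymptotics, R\'enyi entropy, Number field, Biased coin.
\end{IEEEkeywords}

\section{Introduction}

This paper concerns two areas: random number conversion in information theory, and exact simulation by biased coins in probability theory.
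The former asks how many outputs a source yields when a small error is allowed, and its answers are entropies.
The latter asks whether one output can be produced without any error, and its answers are arithmetic.
We ask how many outputs can be produced without any error.
For sources with algebraic probabilities, the answer is a single-letter formula that involves both kinds of quantities.
We explain it from each side in turn.

\subsection{Contribution to Information Theory}

Let $P$ and $Q$ be distributions on finite sets, and let $W_f(P)$ be the image of $P$ under a map $f$.
Kumagai and Hayashi \cite{KH17} studied the maximum conversion number
\[
L_n^{\mathcal D}(P,Q|\tau):=\max\{m\ge0\mid F(W_f(P^n),Q^m)\ge\tau\text{ for some }f\},
\]
where $F$ is the fidelity.
They compared it with the number $L_n^{\mathcal M}(P,Q|\tau)$ obtained when $W_f(P^n)$ may be replaced by any distribution majorizing $P^n$.
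For $0<\tau<1$, the two numbers agree up to $o(\sqrt n)$.
Their first-order rate is $H(P)/H(Q)$, and their second-order rate is described by a Rayleigh-normal distribution.
Our question is what takes the place of this agreement at the endpoint $\tau=1$.

The majorization side of the endpoint is known.
Jensen \cite{Jen19} proved that its rate is the minimum of $H_\alpha(P)/H_\alpha(Q)$ over $\alpha\in[0,\infty]$, where $H_\alpha$ is the R\'enyi entropy.
On the deterministic side, the closest published result that we know is due to Yu and Tan \cite{YT19}.
They required the ratio of the output probability to the target probability to tend to one uniformly, and obtained the infimum of the same ratio over all real $\alpha$.
Kuperberg \cite{Kup03} treated the related problem of packing tensor powers into bins that need not be filled.
Exact conversion of several distributions by one stochastic map is governed by R\'enyi divergences and their multivariate versions \cite{MPST21,FFHT24}.
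None of these problems requires whole input words to fill every output word exactly.

We show that, when the probabilities of $P$ are algebraic and $Q$ satisfies three necessary conditions (Definition \ref{adm}),
\begin{equation}
\lim_{n\to\infty}\frac{L_n^{\mathcal D}(P,Q|1)}{n}
=\min\left\{\inf_w\frac{h_w(P)}{h_w(Q)},\ \min_x\frac1{c_x(P,Q)}\right\}.
\label{intro}
\end{equation}
Up to normalization, the quantities $h_w$ include the R\'enyi entropies of real order and the R\'enyi divergences between those Galois conjugates of $P$ that are again distributions.
They also include complex and $\ell$-adic analogues.
Each $c_x(P,Q)$ is the value of a finite linear program attached to an input letter $x$.

\subsection{Contribution to Probability Theory}

Exact simulation with a bounded number of coin flips was studied by Feldman et al.\ \cite{FINNRS93}.
It also appears in the comparison of Bernoulli measures on the Cantor space \cite{DMY07,ADMY08}.
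That literature describes events by polynomials with bounded integer coefficients, and it finds obstructions in divisibility and in algebraic conjugates.
We use all three ideas.
Formula (\ref{intro}) makes the obstructions quantitative and shows that, for algebraic sources, nothing else limits the rate.

The conjugates alone can decide the answer.
Let $\varphi$ be the golden ratio and $P=(\varphi^{-1},\varphi^{-2})$.
Let $Q$ have entries in $\ZZ[\varphi]$ and Galois conjugate $Q'$.
If $\|Q'\|_1\ge(\min_yQ(y))^{-13}$, the exact rate is $3\log\varphi/\log\|Q'\|_1$.

The linear programs can decide it too.
They concern the $O(n)$ input words that differ from a constant word in one position.
These words have exponentially small probability, but they may be the only ones able to supply certain residues.
Every rational coin other than the fair one has such a program.
For $(1/4,3/4)\to(5/8,3/8)$, all the entropies $h_w$ permit the rate $3/5$, while the true rate is $1/2$.

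\subsection{Outline of This Paper}

Section \ref{sec:def} defines the quantities in (\ref{intro}).
Section \ref{sec:non} proves the upper bound at every block length and restates the problem in terms of polynomials.
Section \ref{sec:asy} proves attainability, and Section \ref{sec:app} evaluates the formula in examples.
Section \ref{sec:con} concludes.
The longer proofs of lemmas are in the Appendix.

Our construction begins with an approximate solution obtained by the method of types \cite{CK11} and then applies signed integral corrections.
This general pattern is familiar from design theory, see e.g.\ \cite{Kee14}.

\section{Adelic R\'enyi Entropy and Residue Cost}\label{sec:def}

Throughout, $P$ and $Q$ are strictly positive distributions on finite sets $\X$ and $\Y$, each with at least two elements, and every $P(x)$ is algebraic.
Logarithms have base $2$, and $D(\cdot\|\cdot)$ is the relative entropy.

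\subsection{Introduction of the Two Quantities}

Let $K$ be the number field and $\ZZ[P]$ the ring generated by the numbers $P(x)$.
An embedding $\rho:K\to\CC$ gives a vector $\rho P$ whose entries sum to one, and distinct embeddings give distinct vectors.
Let $\Sigma$ be the set of embeddings $\sigma$ for which all entries of $\sigma P$ are positive real numbers.
It contains the identity, and
\begin{equation}
\|\rho P\|_1>1\qquad(\rho\notin\Sigma).
\label{norm}
\end{equation}
Put $K_+:=\{a\in K\mid\sigma a>0\text{ for all }\sigma\in\Sigma\}$.
A {\it place} $v$ is either an embedding $\rho$, with $|a|_v:=|\rho a|$, or an absolute value of $K$ that extends the $\ell$-adic one for some prime $\ell$.
Places of the latter kind are called finite.
For a finite place $v$, let $\X_v$ be the set of letters that maximize $|P(x)|_v$.
Since the entries of $P$ sum to one, this maximum is at least $1$, and it equals $1$ when $|\X_v|=1$.

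\begin{df}
A {\it weight of the first kind} is a function on $K_+$ of the form
\[
w(a)=|a|_v^{\beta}\prod_{\sigma\in\Sigma}(\sigma a)^{-\alpha_\sigma},
\qquad \beta,\alpha_\sigma\ge0,
\]
where $v$ is a place, and $\beta\le1+\sum_\sigma\alpha_\sigma$ is required if $v$ is an embedding.
A {\it weight of the second kind} has the form
\[
w(a)=\prod_{\sigma\in\Sigma}(\sigma a)^{\alpha_\sigma},
\qquad\alpha_\sigma\ge0,\quad\sum_\sigma\alpha_\sigma\ge1.
\]
The {\it adelic R\'enyi entropy} of a distribution $S$ with entries in $K_+$ is
$h_w(S):=\left|\log\sum_iw(S(i))\right|$.
\end{df}

For every real $\alpha$, the function $w(a)=a^\alpha$ is a weight, and it gives $h_w=|1-\alpha|H_\alpha$.

For $x\in\X$, let $J_x$ be the ideal of $\ZZ[P]$ generated by the $P(x')$ with $x'\ne x$.
Then $P(x)\equiv1\pmod{J_x}$.
The ideal contains a non-zero algebraic number, hence a non-zero integer, so $\ZZ[P]/J_x\cong\ZZ/g_x\ZZ$ for some $g_x\ge1$.
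We call $x$ {\it singular} if $g_x>1$.

A letter $x$ is singular exactly when $\X_v=\{x\}$ for some finite place $v$.
Indeed, such a place has $|a|_v<1$ on $J_x$.
Conversely, a proper ideal of $\ZZ[P]$ lies in the maximal ideal of a valuation ring of $K$ that contains $\ZZ[P]$.

\begin{df}\label{adm}
The target $Q$ is {\it admissible} for $P$ if
\begin{itemize}
\item[(a)] $Q(y)\in\ZZ[P]$ for all $y$;
\item[(b)] $Q(y)\in K_+$ for all $y$;
\item[(c)] for every singular $x$ there is $y_x\in\Y$ such that $Q(y)\in J_x$ for all $y\ne y_x$.
\end{itemize}
\end{df}

The letter $y_x$ is unique, since $Q(y_x)\equiv1\pmod{J_x}$.
The group $J_x/J_x^2$ is generated by the $P(x')$ with $x'\ne x$ and is annihilated by $g_x$.
Hence, for $y\ne y_x$, the finite set
\[
\mathcal S_{x,y}:=\Big\{a\in\{0,\dots,g_x-1\}^{\X\setminus\{x\}}\ \Big|\
\sum_{x'\ne x}a(x')P(x')\equiv Q(y)\pmod{J_x^2}\Big\}
\]
is not empty.

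\begin{df}
Let $Q$ be admissible. The {\it residue cost} of a singular letter $x$ is
\[
c_x(P,Q):=\min\Big\{\max_{x'\ne x}\sum_{y\ne y_x}a_y(x')\ \Big|\
a_y\in\operatorname{conv}\mathcal S_{x,y}\Big\}.
\]
We set
\begin{equation}
R(P,Q):=\min\left\{\inf_{w:\,h_w(Q)>0}\frac{h_w(P)}{h_w(Q)},\
\min_{x\text{ singular}}\frac1{c_x(P,Q)}\right\},
\label{R}
\end{equation}
where $w$ runs over the weights of both kinds, and $1/0$ and an empty minimum mean $\infty$.
\end{df}

The constant weight shows that $R(P,Q)$ is finite.

\subsection{Properties of Adelic R\'enyi Entropy}

\begin{lem}\label{mono}
On distributions with entries in $K_+$, each $h_w$ is additive under products and does not increase under deterministic conversions.
\end{lem}

\pf{Proof}
Let $\alpha:=\sum_\sigma\alpha_\sigma$ and write $\prod_\sigma(\sigma a)^{\alpha_\sigma}=G(a)^\alpha$, where $G$ is a weighted geometric mean of the embeddings in $\Sigma$.
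By H\"older's inequality, $G$ is superadditive on $K_+$.
Thus weights of the second kind are superadditive.

Weights of the first kind are subadditive.
If $v$ is finite or $\beta\le1$, then $|a|_v^\beta$ is subadditive, while $G^{-\alpha}$ does not increase when a summand is added.
In the remaining case, write $w=(|a|_v^\beta G^{1-\beta})\,G^{-(1+\alpha-\beta)}$.
The first factor is subadditive by H\"older's inequality, and the second does not increase.

Since $w(1)=1$, the sum $\sum_iw(S(i))$ is at least $1$ for the first kind and at most $1$ for the second.
In both cases, merging letters moves it toward $1$.
Additivity follows because $w$ is multiplicative.
\fin

The direct part uses these entropies in a dual form.
Fix $r>0$.
For distributions $t$ on $\X$ and $s$ on $\Y$ and a place $v$, define
\begin{align*}
d_0(t,s)&:=H(t)-rH(s),\\
d_v(t,s)&:=r\sum_ys(y)\log|Q(y)|_v-\sum_xt(x)\log|P(x)|_v,\\
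d_*(t,s)&:=\min\Big\{d_0(t,s),\ \min_{\sigma\in\Sigma}d_\sigma(t,s)\Big\}.
\end{align*}
At rate $r$, there are about $2^{nd_0}$ input words of type $t$ per output word of type $s$.
At the place $v$, the output word is about $2^{nd_v}$ times as large as the input word.
Let $e_x$ denote the point mass at $x$.

\begin{lem}\label{dual}
Let $Q$ be admissible and $0<r<R(P,Q)$.
\begin{itemize}
\item[(i)] If $t\ne\sigma P$ for all $\sigma\in\Sigma$, there is $s$ with $\min_{\sigma\in\Sigma}d_\sigma>\max\{0,d_0\}$.
\item[(ii)] Let $\rho$ be an embedding and let $s$ be given, with $s\ne\rho Q$ if $\rho\in\Sigma$. There is $t$ with $d_*>0$, $d_\rho<d_0$, and $d_\rho<d_\sigma$ for all $\sigma\in\Sigma\setminus\{\rho\}$.
\item[(iii)] At $(t,s)=(\sigma P,\sigma Q)$ with $\sigma\in\Sigma$, we have $d_\sigma=d_0>0$, and $d_{\sigma'}>d_\sigma$ for all $\sigma'\in\Sigma\setminus\{\sigma\}$.
\item[(iv)] Let $v$ be a finite place and let $s$ be given, with $s\ne e_{y_x}$ if $\X_v=\{x\}$. There is $t$ with $d_*>0$ such that either $d_v<0$, or $\max_x|P(x)|_v=1$ and $t$ is supported on $\X_v$.
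\item[(v)] If $x$ is singular, then $d_\sigma(e_x,e_{y_x})>0$ for all $\sigma\in\Sigma$.
\end{itemize}
\end{lem}

Lemma \ref{dual} is proved in Appendix \ref{app:dual}.

\section{Exact Conversions: Non-Asymptotic Setting}\label{sec:non}

From now on, $L_n:=L_n^{\mathcal D}(P,Q|1)$.
For an output word $b\in\Y^m$, we write $q_b:=Q^m(b)$.

\subsection{Upper Bound}

\begin{prp}\label{conv}
If $Q$ is not admissible, then $L_n=0$ for all $n$.
If it is admissible, then $L_n\le nR(P,Q)$ for all $n$.
\end{prp}

\pf{Proof}
Suppose that $W_f(P^n)=Q^m$ with $m\ge1$.
The first output coordinate expresses each $Q(y)$ as the probability of a non-empty set of input words, which gives (a) and (b).
Modulo $J_x$, the constant word $x\cdots x$ has probability $1$ and every other word has probability $0$.
This gives (c).
Lemma \ref{mono} gives $nh_w(P)\ge mh_w(Q)$.

Let $x$ be singular.
Consider the output word that has $y\ne y_x$ in position $i$ and $y_x$ elsewhere.
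Its probability is congruent to $Q(y)$ modulo $J_x^2$, so its preimage does not contain $x\cdots x$.
Modulo $J_x^2$, an input word whose only letter other than $x$ is one $x'$ has probability $P(x')$.
A word with two or more letters other than $x$ has probability $0$.
Count the words of the former kind in the preimage, separately for each $x'$, and reduce the counts modulo $g_x$.
The result is a vector $a_{i,y}\in\mathcal S_{x,y}$.
There are only $n$ such input words for each $x'$, so $\sum_{i,y}a_{i,y}(x')\le n$.
Averaging over $i$ yields $mc_x(P,Q)\le n$.
\fin

\subsection{Polynomial Formulation}

A {\it type} of degree $n$ is a vector $t$ of non-negative integers, indexed by $\X$, with sum $n$.
We normalize it whenever it is used as a distribution.
Two types are {\it adjacent} if one arises from the other by changing one letter.
Any two types of degree $n$ are joined by a path of $O(n)$ adjacent types that stays within distance $O(1)$ of the segment between them.
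To obtain one, round closely spaced points of the segment and connect consecutive results.
We call such a path {\it straight}.

Let $A_n$ be the group of homogeneous integer polynomials, or {\it forms}, of degree $n$ in variables $z_x$ $(x\in\X)$.
For a form $B$, let $B[t]$ be the coefficient of $z^t$ and let $\|B\|:=\max_t|B[t]|$.
Inequalities and absolute values of polynomials are understood coefficientwise.
Put
\[
Z:=\sum_xz_x,\qquad N_t:=Z^{\deg t}[t],\qquad p^t:=\prod_xP(x)^{t(x)},\qquad
I_n:=\{B\in A_n\mid B(P)=0\}.
\]
We can record a set of input words by the number of its words of each type.
Therefore $L_n\ge m$ holds if there are forms $F_b\in A_n$ $(b\in\Y^m)$ with
\begin{equation}
F_b\ge0,\qquad F_b(P)=q_b,\qquad\sum_bF_b=Z^n.
\label{system}
\end{equation}

The values of forms are described by an order of $K$, that is, a subring of finite index in the ring of integers $\OO_K$.
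The following fact is standard; compare \cite{DTZ62}.

\begin{lem}\label{order}
There is an order $\OO$ of $K$ such that $\fa:=\sum_xP(x)\OO$ is an invertible fractional ideal and $\{B(P)\mid B\in A_k\}=\fa^k$ for all large $k$.
\end{lem}

\pf{Proof}
The ideal $\bigoplus_nI_n$ defines the closure $X$ of the point $[P]$ in projective space over $\ZZ$.
The scheme $X$ is integral, flat and projective over $\ZZ$, with generic fibre $\operatorname{Spec}K$.
All its fibres therefore have dimension zero, so $X$ is finite over $\ZZ$ and equals $\operatorname{Spec}\OO$ for an order $\OO$.
Division by $Z$ identifies the invertible sheaf $\OO_X(1)$ with $\fa$.
By Serre's vanishing theorem \cite[Theorem III.5.2]{Har77}, every section of $\OO_X(k)$ comes from $A_k$ when $k$ is large.
\fin

We fix $k\ge[K:\QQ]$ so large that Lemma \ref{order} applies and that $I_k$ generates $I_n$ for all $n\ge k$.
The latter is possible by Hilbert's basis theorem.
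The next lemma corrects the value of a form by a small change of its coefficients.

\begin{lem}\label{row}
Let $B\ge0$ be a non-zero form whose support $T$ is connected.
Let $\zeta\in\sum_{t\in T}p^t\fa^k$ satisfy $|\rho\zeta|\le\epsilon B(|\rho P|)$ for every embedding $\rho$.
Then there are $G_t\in A_k$ $(t\in T)$ such that
\[
\sum_{t\in T}p^tG_t(P)=\zeta,\qquad\|G_t\|=O(1+\epsilon B[t]).
\]
The implied constant depends only on $P$ and $k$.
\end{lem}

Lemma \ref{row} is proved in Appendix \ref{app:corr}.

\section{Exact Conversions: Asymptotic Setting}\label{sec:asy}

\subsection{Asymptotic Rate Formula}

\begin{thm}\label{main}
Let $P$ and $Q$ be strictly positive distributions on finite sets with at least two elements, and let the entries of $P$ be algebraic.
If $Q$ is admissible for $P$, then
\[
L_n^{\mathcal D}(P,Q|1)=R(P,Q)\,n+o(n),
\]
with $R(P,Q)$ given by (\ref{R}).
Otherwise $L_n^{\mathcal D}(P,Q|1)=0$ for all $n$.
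\end{thm}

For the rest of this section, $Q$ is admissible, $0<r<R(P,Q)$, and
\[
m:=\lfloor rn\rfloor,\qquad j:=\lceil\sqrt n\rceil,\qquad\bar n:=n+j+k.
\]

\begin{lem}\label{key}
$L_{\bar n}\ge m$ holds for all large $n$.
\end{lem}

\pf{Proof of Theorem \ref{main}}
Proposition \ref{conv} gives the upper bound and the last assertion.
Since $L_n$ is non-decreasing and $\bar n=n+o(n)$, Lemma \ref{key} gives $\liminf L_n/n\ge r$ for every positive $r<R(P,Q)$.
\fin

\subsection{Approximate Conversion and Its Corrections}

We prepare three lemmas.
The symbol $\nu$ stands for a positive quantity that is $O(n^{-a})$ for every $a$, uniformly in words and types.
It may change from one occurrence to the next.
The {\it $\delta$-corner} of $x$ consists of the types in which $x$ has relative frequency at least $1-\delta$.
Given $\delta_2>0$ and a singular letter $x$, an output word is {\it $x$-special} if at most $\delta_2m$ of its letters differ from $y_x$.
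Put
\[
\kappa:=1+2\max_{\rho,x}\big|\log|\rho P(x)|\big|.
\]

The first lemma gives an approximate solution of (\ref{system}) with room for later corrections.

\begin{lem}\label{alloc}
There are constants $0<8\delta_1<\delta_0<1/2$ with the following property.
For every sufficiently small $\delta_2>0$ and all large $n$, there are output words $b_x$ $(x\in\X)$, not necessarily distinct, and forms $B_b\ge0$ in $A_n$ such that:
\begin{itemize}
\item[(B1)] $|Z^n-\sum_bB_b|\le\nu Z^n$, and $B_{b_x}[t]\ge N_t$ on the $\delta_0$-corner of $x$.
\item[(B2)] $|B_b(\sigma P)-\sigma q_b|\le\nu\,\sigma q_b$ for $\sigma\in\Sigma$, and $B_b(|\rho P|)\ge|\rho q_b|$ for $\rho\notin\Sigma$.
\item[(B3)] The support of $B_b$ is connected. All non-zero coefficients are at least $2^{\sqrt n}$, except possibly those of $B_{b_x}$ in the $\delta_1$-corner of $x$.
\item[(B4)] Let $v$ be a finite place. Unless $\X_v=\{x\}$ and $b$ is $x$-special, some $t\in\supp B_b$ satisfies $|q_b|_v\le\nu|p^t|_v$ or $|p^t|_v=1=\max_{x'}|P(x')|_v$.
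\item[(B5)] If $b$ is $x$-special, then $B_b[t]\ge2^{2\kappa\delta_1n}$ for every $t$ with exactly $\lceil\delta_1n\rceil$ letters other than $x$.
\end{itemize}
\end{lem}

The second lemma supplies the residues left out of (B4).
It is the only step of the direct part that uses the residue costs.

\begin{lem}\label{corner}
If $\delta_2$ is small enough, there are a constant $\theta<1$ and, for all large $n$, forms $C_b\ge0$ in $A_{\bar n}$ supported in the $2\delta_1$-corners such that:
\begin{itemize}
\item[(C1)] $q_b-C_b(P)$ belongs to $\fm_b:=\sum_{t\in\supp B_b}p^t\fa^{j+k}$.
\item[(C2)] $|C_b(\rho P)|\le\nu B_b(|\rho P|)$ for every embedding $\rho$.
\item[(C3)] $\sum_bC_b[t]\le1$ if $z^t$ is a power of one variable, and $\sum_bC_b[t]\le\theta N_t$ otherwise.
\end{itemize}
\end{lem}

The third lemma breaks a small relation among the numbers $p^t$ into small relations of bounded degree.

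\begin{lem}\label{col}
Let $E\in I_{\bar n}$ satisfy $|E[t]|=O(N_t)$ in the $2\delta_1$-corners and $|E[t]|\le\nu N_t$ elsewhere.
Then $E=\sum_uz^uE_u$, where $u$ runs over the types of degree $n+j$, each $E_u$ lies in $I_k$, and $\|E_u\|\le\nu N_u$ outside the $(\delta_0/3)$-corners.
\end{lem}

These lemmas are proved in Appendices \ref{app:alloc}, \ref{app:corner} and \ref{app:corr}, respectively.

\subsection{Direct Part}

\noindent{\it Sketch of proof of Lemma \ref{key}:}\quad
We start from $C_b+B_bZ^{j+k}$.
Lemma \ref{row} makes the value of each form exact.
The sum of the forms then differs from $Z^{\bar n}$ by a small element of $I_{\bar n}$.
Lemma \ref{col} lets us share this difference among the output words without changing any value.
Near the corner of $x$, the word $b_x$ takes whatever is left.

\smallskip
\noindent{\it Detailed proof of Lemma \ref{key}:}\quad
Put $\tilde B_b:=B_bZ^j$ and $\zeta_b:=q_b-C_b(P)-B_b(P)$.
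The support of $\tilde B_b$ is connected, and
$\sum_{u\in\supp\tilde B_b}p^u\fa^k=\fm_b$.
Since $1\in\fa$, the module $\fm_b$ contains $B_b(P)$.
By (C1), it contains $\zeta_b$.

For $\sigma\in\Sigma$, (B2) and (C2) give $|\sigma\zeta_b|\le\nu\tilde B_b(\sigma P)$.
For $\rho\notin\Sigma$, they give, together with (\ref{norm}),
\[
|\rho\zeta_b|\le3B_b(|\rho P|)
=3\|\rho P\|_1^{-j}\tilde B_b(|\rho P|)\le\nu\tilde B_b(|\rho P|).
\]
Lemma \ref{row} now provides $G_{b,u}\in A_k$, equal to zero outside $\supp\tilde B_b$, such that
\[
F'_b:=C_b+\sum_uz^u\big(\tilde B_b[u]Z^k+G_{b,u}\big)
\]
has the value $q_b$ and $\|G_{b,u}\|=O(1+\nu\tilde B_b[u])$.
By (B3), this norm is at most $\nu\tilde B_b[u]$, except for terms of $F'_{b_x}$ lying in the $2\delta_1$-corner of $x$.

The form $E:=Z^{\bar n}-\sum_bF'_b$ vanishes at $P$.
By (B1) and (C3), it satisfies the assumptions of Lemma \ref{col}.
We write each resulting $E_u$ as $\sum_bE_{b,u}$ with $E_{b,u}\in I_k$, as follows.
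If $u$ is in the $(\delta_0/3)$-corner of $x$, we give all of $E_u$ to $b_x$.
Otherwise we expand $E_u$ in a fixed basis of $I_k$ and divide each integer coordinate among the words $b$ in proportion to $\tilde B_b[u]$, rounding up or down so that the sum is preserved.
In the latter case, (B1) and (B3) give $\|E_{b,u}\|\le\nu\tilde B_b[u]$.
The forms
\begin{equation}
F_b:=C_b+\sum_uz^u\big(\tilde B_b[u]Z^k+G_{b,u}+E_{b,u}\big)
\label{final}
\end{equation}
satisfy $F_b(P)=q_b$ and $\sum_bF_b=Z^{\bar n}$.

It remains to check their signs.
All coefficients of $Z^k$ are at least $1$.
Hence the bracket in (\ref{final}) lies between $0$ and $2\tilde B_b[u]Z^k$, unless $b=b_x$ and $u$ is in the $(\delta_0/3)$-corner of $x$.
So the only coefficients that could be negative are the $F_{b_x}[t]$ for which $t$ has at most $\delta_0n/2$ letters other than $x$.

For such a $t$, every monomial of degree $n$ dividing $z^t$ is in the $\delta_0$-corner of $x$.
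On that corner, (B1) gives $\sum_{b\ne b_x}B_b\le\nu Z^n$.
Therefore
\[
\sum_{b\ne b_x}F_b[t]\le\sum_bC_b[t]+2\sum_{b\ne b_x}(B_bZ^{j+k})[t]
\le\sum_bC_b[t]+\nu N_t.
\]
By (C3), the left side is at most $N_t$.
When $N_t=1$, this uses that the left side is an integer.
Thus $F_{b_x}[t]\ge0$, and (\ref{system}) holds in degree $\bar n$.
\fin

\section{Application to Coins and Dice}\label{sec:app}

The three examples below show that (\ref{R}) needs the residue costs, the finite places and the embeddings outside $\Sigma$.

\subsection{Rational Sources}

For $K=\QQ$, the weights are $a^\alpha$ with $\alpha\in\RR$, and $a^{-\alpha}|a|_\ell^\beta$ with $\alpha,\beta\ge0$ and $\ell$ prime.
Write $P(x)=n_x/d$, where the $n_x$ have no common factor.
Then $\ZZ[P]=\ZZ[1/d]$ and $g_x=\gcd\{n_{x'}\mid x'\ne x\}$.
For a coin with letters $x$ and $x'$, we get $g_x=n_{x'}$ and
\[
c_x(P,Q)=\sum_{y\ne y_x}\left(\frac{Q(y)}{P(x')}\bmod n_{x'}\right),
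\]
where each residue is taken in $\{0,\dots,n_{x'}-1\}$.

Let $P=(1/4,3/4)$ and $Q=(5/8,3/8)$.
The only singular letter has $c_x=2$, because $1/2\equiv2\pmod3$.
On the other hand, $5h_w(P)\ge3h_w(Q)$ for every weight.
For $a^\alpha$ with $\alpha\ge0$, this holds because $Q^3$ majorizes $P^5$.
For the other weights, match each word of probability $5^{3-i}3^i/2^9$ with a distinct word of probability $3^i/2^{10}$.
The latter number is smaller, and it is at least as large at every prime.
So the entropy term in (\ref{R}) is at least $3/5$, and the exact rate is $1/2$.

Next, let $P=(1,3,4,4,4,4)/20$ and let $Q$ be a fair bit.
There is no singular letter.
All R\'enyi entropies of $P$ are at least $\log5$, and at every odd prime at least five entries have absolute value at least $1$.
The corresponding ratios are therefore at least $\log5$.
At the prime $2$, we have $h_w(Q)=1+\alpha+\beta$ and
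$h_w(P)\ge\alpha\log5+\log(4+2\cdot4^\beta)$, with equality at $\alpha=0$.
Hence
\[
R(P,Q)=\min_{\beta\ge0}\frac{\log(4+2\cdot4^\beta)}{1+\beta}\approx1.72.
\]
For this pair, the two rates of \cite{Jen19} and \cite{YT19} quoted in the Introduction both equal $\log5\approx2.32$.

\subsection{The Golden-Ratio Coin}

\begin{prp}
Let $\varphi=(1+\sqrt5)/2$ and $P=(\varphi^{-1},\varphi^{-2})$.
Let $Q$ have entries in $\ZZ[\varphi]$, smallest entry $q$ and Galois conjugate $Q'$.
If $\|Q'\|_1\ge q^{-13}$, then
\[
L_n^{\mathcal D}(P,Q|1)=\frac{3\log\varphi}{\log\|Q'\|_1}\,n+o(n).
\]
\end{prp}

\pf{Proof}
Both entries of $P$ are units of $\ZZ[P]=\ZZ[\varphi]$, and the conjugate of $P$ is $(-\varphi,\varphi^2)$.
Thus no letter is singular, $\Sigma$ contains only the identity, and $Q$ is admissible.

In this proof we take logarithms to the base $\varphi$.
Put $r:=3/\log\|Q'\|_1$ and $\lambda:=r\log(1/q)$.
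Then $\lambda\le3/13<2\varphi-3$.
For real $\alpha$, we have $H_\alpha(P)\ge1>\lambda\ge rH_\alpha(Q)$.
Finite places add no constraint, since $|P(x)|_v=1\ge|Q(y)|_v$.

It remains to treat $w(a)=|a'|^\beta a^{-\alpha}$ with $\beta\le1+\alpha$.
Convexity in $\alpha+\beta$ and the comparison of $\ell^p$ norms give
\begin{align*}
h_w(P)&=\log(\varphi^{\alpha+\beta}+\varphi^{2\alpha+2\beta})\ge3+\varphi(\alpha+\beta-1),\\
rh_w(Q)&\le3\beta+\lambda\alpha+\lambda\max\{0,1-\beta\}.
\end{align*}
If $\beta\ge1$, the difference of the right sides is at least $(2\varphi-3-\lambda)\alpha\ge0$.
If $\beta<1$, it is $(\varphi-\lambda)\alpha+(3-\varphi-\lambda)(1-\beta)\ge0$.
Finally, $h_w(P)=rh_w(Q)$ at $(\alpha,\beta)=(0,1)$.
Hence $R(P,Q)=r$.
\fin

On a fixed alphabet, the targets with entries in $\ZZ[\varphi]$ are dense.
Only finitely many of them violate the hypothesis once $q$ is bounded away from zero.
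So the proposition applies to a dense set of targets.

\section{Conclusion}\label{sec:con}

We have determined the first-order rate of exact deterministic conversion from any finite source with algebraic probabilities.
The agreement between deterministic and majorization conversions found in \cite{KH17} can fail at fidelity one, already at first order.
For these sources, admissibility, the adelic R\'enyi entropies and the residue costs account for the whole difference.

Two problems remain.
Sources with transcendental probabilities are not covered, since they have infinitely many conjugates and our corrections treat the conjugates one at a time.
Also, we have not determined the order of the term $o(n)$, so the zero-error counterpart of the Rayleigh-normal term is still unknown.

\appendix

\subsection{Proof of Lemma: The Dual Form of the Entropy Inequalities}\label{app:dual}

\pf{Proof of Lemma \ref{dual}}
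We use the following theorem of the alternative \cite{FGH57}.
Finitely many continuous concave functions on a simplex are simultaneously positive at some point if every convex combination of them has a positive maximum.
We also use the Gibbs formula: for a positive vector $\xi$ and $\gamma\ge0$,
\[
\max_t\Big\{\gamma H(t)+\sum_xt(x)\log\xi_x\Big\}=\log\|\xi\|_{1/\gamma},
\]
where $\|\xi\|_{1/\gamma}:=(\sum_x\xi_x^{1/\gamma})^\gamma$ and $\|\xi\|_{1/0}:=\max_x\xi_x$.
Write $R:=R(P,Q)$.

Let $\gamma,\alpha_\sigma,\beta\ge0$, with $\beta\le\gamma+\sum_\sigma\alpha_\sigma$ if $v$ is an embedding.
Put $u(a):=|a|_v^\beta\prod_\sigma(\sigma a)^{-\alpha_\sigma}$.
If $\gamma>0$, then $u^{1/\gamma}$ is a weight of the first kind.
If $\gamma=0$, then every positive power of $u$ is one.
Thus $h_w(P)\ge Rh_w(Q)$, followed by a limit when $\gamma=0$, gives for every $s$
\begin{align}
\max_t\Big\{\gamma d_0+\sum_\sigma\alpha_\sigma d_\sigma-\beta d_v\Big\}
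&\ge\log\|u(P)\|_{1/\gamma}-r\log\|u(Q)\|_{1/\gamma}\nonumber\\
&\ge(1-r/R)\log\|u(P)\|_{1/\gamma}.
\label{gibbs}
\end{align}

{\it Parts (iv) and (v).}
Consider the functions $d_0$, $d_\sigma$ and $-d_v$ of $t$.
Some $|P(x)|_v$ is at least $1$.
Hence the right side of (\ref{gibbs}) is positive for every convex combination, unless $\gamma=0$, all $\alpha_\sigma=0$ and $\max_x|P(x)|_v=1$.
In that case all $|Q(y)|_v\le1$, and the left side equals $-\beta r\sum_ys(y)\log|Q(y)|_v$.
This is positive unless $s$ is supported on $\Y_v:=\{y\mid|Q(y)|_v=1\}$.
So the first alternative of (iv) holds, except when $\max_x|P(x)|_v=1$ and $s$ is supported on $\Y_v$.

In the exceptional case, let $\beta\to\infty$ in the entropy inequalities.
This gives (\ref{gibbs}) with $\beta=0$, with $t$ and $P$ restricted to $\X_v$, and with $Q$ restricted to $\Y_v$.
If $|\X_v|\ge2$, the right side is positive for every convex combination of $d_0$ and the $d_\sigma$.
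This proves the second alternative.
If $\X_v=\{x\}$, then $\Y_v=\{y_x\}$, which (iv) excludes.
In this last case, the choice $\gamma=0$ with a single $\alpha_\sigma=1$ proves (v).

Applying (iv) at a place where all $|P(x)|_v=1$, we also obtain
\begin{equation}
\max_td_*(t,s)>0\qquad\text{for every }s.
\label{hub}
\end{equation}

{\it Part (ii).}
Consider the functions $d_i$ and $d_i-d_\rho$ for $i\in\{0\}\cup(\Sigma\setminus\{\rho\})$.
Their convex combinations are as in (\ref{gibbs}) with $v=\rho$, $\gamma+\sum_\sigma\alpha_\sigma=1$, $\beta\le1$, and no term $\alpha_\rho$.
Suppose that $\|u(P)\|_{1/\gamma}\le1$.
Then $u(P(x))\le\omega_x^\gamma$ for some positive probability vector $\omega$, so
\[
|\rho P(x)|^\beta\le\omega_x^\gamma\prod_\sigma(\sigma P(x))^{\alpha_\sigma}
\le\gamma\omega_x+\sum_\sigma\alpha_\sigma\sigma P(x).
\]
It follows that $\sum_x|\rho P(x)|^\beta\le1$.
Since $\|\rho P\|_1\ge1$ and $\beta\le1$, this forces $\rho\in\Sigma$, $\beta=1$ and equality throughout.
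Equality of the arithmetic and geometric means gives $\sigma P=\rho P$ whenever $\alpha_\sigma>0$, so all $\alpha_\sigma$ vanish.
The combination is then $d_0-d_\rho=rD(s\|\rho Q)-D(t\|\rho P)$, whose maximum is positive because $s\ne\rho Q$.

Thus some $t$ makes all these functions positive.
This proves (ii) unless $\rho\in\Sigma$ and $d_\rho(t,s)\le0$.
In that case, move $t$ toward a point given by (\ref{hub}).
By concavity, the functions $d_i$ have a positive lower bound on the segment.
We stop where $d_\rho$ is positive and smaller than that bound.

{\it Part (i).}
The functions $d_\sigma$ and $d_\sigma-d_0$ are concave in $s$.
A convex combination is $\sum_\sigma\alpha_\sigma d_\sigma-\gamma d_0$ with $\sum_\sigma\alpha_\sigma=1$ and $0\le\gamma\le1$.
Put $G(a):=\prod_\sigma(\sigma a)^{\alpha_\sigma}$.
As in (\ref{gibbs}), the weights of the second kind show that the maximum over $s$ is at least $-(1-r/R)\log\|G(P)\|_{1/\gamma}$.
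This is positive unless $\gamma=1$ and $G$ is a single embedding $\sigma$.
In that case the maximum is $D(t\|\sigma P)>0$.

{\it Part (iii).}
At the stated point,
\[
d_\sigma=d_0=H(\sigma P)-rH(\sigma Q),\qquad
d_{\sigma'}-d_\sigma=D(\sigma P\|\sigma'P)-rD(\sigma Q\|\sigma'Q).
\]
Take the weights $(\sigma a)^{1+\epsilon}$ and $(\sigma a)^{1-\epsilon}(\sigma'a)^\epsilon$, divide the entropy inequalities by $\epsilon$, and let $\epsilon\to0$.
This bounds the two expressions from below by $(1-r/R)H(\sigma P)$ and $(1-r/R)D(\sigma P\|\sigma'P)$.
Both bounds are positive.
\fin

\subsection{Proof of Lemma: The Approximate Conversion}\label{app:alloc}

\pf{Proof of Lemma \ref{alloc}}
Roman numerals refer to Lemma \ref{dual}.

{\it Choice of constants.}
By (i), each $x$ has a distribution $s_x$ with $d_\sigma(e_x,s_x)>0$ for all $\sigma\in\Sigma$.
Choose $\delta_0<1/2$ so that no $\sigma P$ lies in a $\delta_0$-corner, and so that $d_\sigma(t,s_x)>H(t)$ on the $\delta_0$-corner of $x$.
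Let $b_x$ be a word whose normalized type is within $O(1/n)$ of $s_x$.

By (v), we can choose $\delta_1<\delta_0/8$ such that $\log(1/\delta_1)>3\kappa$, and $d_\sigma(e_x,e_{y_x})>4\kappa\delta_1$ for all singular $x$ and all $\sigma\in\Sigma$.
If $t(x)=1-\delta_1$, then $H(t)\ge\delta_1\log(1/\delta_1)$, and replacing $e_x$ by $t$ changes $d_\sigma$ by at most $\kappa\delta_1$.
Hence, for small $\delta_2$,
\begin{equation}
d_*(t,s)>3\kappa\delta_1\qquad\text{if }t(x)=1-\delta_1\text{ and }s(y_x)\ge1-\delta_2.
\label{near}
\end{equation}

By (iii), there are closed neighborhoods $U_\sigma$ of $\sigma P$ and $V_\sigma$ of $\sigma Q$ such that, on $U_\sigma\times V_\sigma$,
\begin{equation}
d_*>0,\qquad d_\sigma>D(t\|\sigma P),\qquad
d_{\sigma'}>d_\sigma\quad(\sigma'\in\Sigma\setminus\{\sigma\}).
\label{typ}
\end{equation}
We take the $U_\sigma$ disjoint from each other and from the $\delta_0$-corners.

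Below, (i), (ii), (iv) and (\ref{hub}) are applied only on compact sets that avoid the excluded points.
We apply (iv) at finitely many places, since (B4) is automatic when all $|P(x)|_v=1$.
By compactness, finitely many choices of witnesses suffice, and all strict inequalities used hold with a common margin $3\eta>0$.
We also take $3\eta$ smaller than the infimum of $H$ outside the $\delta_0$-corners.
Each witness is replaced by a type with the same support at normalized distance $O(1/n)$.

{\it Construction.}
Let $s_b$ be the type of $b$, and let $M_s$ be the number of output words of type $s$.
There are polynomially many types, and $N_t=2^{nH(t)+O(\log n)}$ and $M_s=2^{nrH(s)+O(\log n)}$.
Suppose that we add $2^{nc}z^t$ to $B_b$ for every $b$ of type $s$.
This uses the fraction $2^{n(c-d_0)+o(n)}$ of $N_t$, and it adds $2^{n(c-d_\rho)+o(n)}|\rho q_b|$ to $B_b(|\rho P|)$.

Starting from zero, we add the following terms, for now with real coefficients.
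\begin{enumerate}
\item For $t$ in the $\delta_0$-corner of $x$, add $N_tz^t$ to $B_{b_x}$.
\item For $t\in U_\sigma$ and $s_b\in V_\sigma$, add $N_t\,\sigma(q_b)\,z^t$ to $B_b$.
The coefficient is $2^{n(d_\sigma-D(t\|\sigma P))+o(n)}$.
\item For every other $t$, take $s$ from (i).
Divide $N_tz^t$ equally among $\min\{M_s,\lfloor2^{-\eta n}N_t\rfloor\}$ words of type $s$.
Each receives a coefficient $2^{n\max\{d_0,\eta\}+o(n)}$.
\item For every embedding $\rho$ and every $b$, with $s_b\notin V_\rho$ if $\rho\in\Sigma$, take $t$ from (ii).
If $\rho\in\Sigma$, add $\rho(q_b/p^t)z^t$.
Otherwise add $2^{n(\max\{0,d_\rho\}+\eta)}z^t$.
\item For each of the finitely many places $v$ and each $b$ not exempted in (B4), take $t$ from (iv) and add $2^{\sqrt n}z^t$.
\item For every $x$-special $b$ and every $t$ as in (B5), add $2^{2\kappa\delta_1n}z^t$.
\end{enumerate}

Steps 1--3 distribute each $N_t$ up to an exponentially small fraction, because the words with $s_b\notin V_\sigma$ have exponentially small probability under $(\sigma Q)^m$.
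Steps 4--6 use an exponentially small fraction of each $N_t$, by (ii), (iv) and (\ref{near}).

Fix $b$ and $\sigma\in\Sigma$.
If $s_b\in V_\sigma$, Step 2 for $\sigma$ contributes $\sigma q_b$ to $B_b(\sigma P)$, up to an exponentially small relative error.
Otherwise Step 4 for $\sigma$ contributes exactly $\sigma q_b$.
Every other contribution is exponentially smaller than $\sigma q_b$.
For Step 1, this follows from $d_\sigma>H(t)$.
For Step 2 with $\sigma'\ne\sigma$, the relative contribution is
\[
\sum_{t\in U_{\sigma'}}N_t\,\sigma'(p^t)\,2^{-n(d_\sigma-d_{\sigma'})+O(1)},
\]
and (\ref{typ}) applies.
For Steps 3--6, it follows from (i), (ii), (iv) and (\ref{near}), respectively.
Moreover, Step 4 gives the second half of (B2), and Steps 5 and 6 give (B4) and (B5).

{\it Connecting the supports.}
Call $(b,t)$ a link if $b$ received $z^t$ in one of Steps 2--6.
The set of types used for $b_x$ in Step 1 is connected, and for it we declare one link, with a type having $\lfloor\delta_0n\rfloor$ letters other than $x$.
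Every link satisfies $d_\sigma(t,s_b)\ge\eta$ for all $\sigma\in\Sigma$.
For given $t$ and $s$, the number of words of type $s$ linked to $t$ is $O(2^{n(H(t)-\eta)})$.
This holds by construction in Steps 1 and 3, and by $d_0\ge\eta$ in the other steps.

For each $s$, use (\ref{hub}) to fix a type $t_s$ with $d_*(t_s,s)\ge\eta$.
For every link $(b,t)$, add $2^{\sqrt n}z^u$ to $B_b$ for each $u$ on a straight path from $t$ to $t_{s_b}$.
We use the same path for all linked words of the same type $s$.
By linearity and concavity,
\[
d_\sigma(u,s)\ge\eta-o(1),\qquad H(u)\ge\min\{H(t),H(t_s)\}-o(1).
\]
Since $M_s\le2^{n(H(t_s)-\eta)}$, at most $2^{n(H(u)-\eta)+o(n)}$ words use this path.
There are polynomially many paths.
The new terms are therefore exponentially small, both relative to $N_u$ and relative to $\sigma q_b$.

Now every support is connected, and (B1)--(B5) hold.
Every non-integer coefficient is at least $2^{\sqrt n}$, so rounding upward preserves these properties.
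\fin

\subsection{Proof of Lemma: The Residues at Singular Letters}\label{app:corner}

\pf{Proof of Lemma \ref{corner}}
{\it Leading terms.}
Fix a singular $x$ and temporarily set $z_x=1$, so that $Z=1+Y$ with $Y:=\sum_{x'\ne x}z_{x'}$.
For a monomial $z^u$ in the remaining variables, let $|u|$ be its degree and $\bar N_u$ its coefficient in $(1+Y)^{\bar n}$.

Choose $\theta_0$ with $rc_x(P,Q)<\theta_0<1$.
Approximate the optimal convex combinations in the definition of $c_x$ by frequencies over $m$ positions.
This gives linear forms $\lambda_{i,y}$ $(1\le i\le m,\ y\ne y_x)$, with coefficient vectors in $\mathcal S_{x,y}$, such that
$\sum_{i,y}\lambda_{i,y}\le\theta_0\bar nY$.
For an $x$-special word $b=(b(1),\dots,b(m))$, define
\[
\Lambda_{b,x}:=\prod_{i:\,b(i)\ne y_x}\lambda_{i,b(i)},\qquad
\Gamma_{b,x}:=\prod_{i:\,b(i)\ne y_x}(\lambda_{i,b(i)}+Y^2)-\Lambda_{b,x}+Y\Lambda_{b,x}.
\]
Both have non-negative integer coefficients and degree at most $2\delta_2m+1$, and $\Gamma_{b,x}$ has no constant term.
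Expanding the products gives the inequalities of power series
\[
\sum_b\Lambda_{b,x}\le e^{\theta_0\bar nY},\qquad
\sum_b\Gamma_{b,x}\le e^{\theta_0\bar nY}\big(Y+e^{m|\Y|Y^2}-1\big).
\]
The coefficient of $Y^a$ in the first series is $(\theta_0\bar n)^a/a!$.
In the second, it is at most this number times $a/(\theta_0\bar n)+e^{O(a^2/n)}-1$.
We compare with $\binom{\bar n}a\ge(\bar n-a)^a/a!$ for $a\le2\delta_2m+1$.
If $\delta_2$ is small, we obtain a constant $\theta_1<1$ such that, for all $u$,
\begin{equation}
\sum_b\Lambda_{b,x}[u]\le\theta_1^{|u|}\bar N_u,\qquad
\sum_b\Gamma_{b,x}[u]\le O(1/n)\,\theta_1^{|u|}\bar N_u.
\label{demand}
\end{equation}
We also take $\delta_2$ so small that $2\delta_2m+1<a_1:=\lceil\delta_1n\rceil$, and that the coefficients of each $\Lambda_{b,x}$ sum to at most $2^{\delta_1n/3}$.

Let $T_{b,x}$ be the set of $u$ with $|u|\le a_1$ for which $z^u$ is divisible by a monomial of $\Gamma_{b,x}$.
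Restoring the powers of $z_x$, let $\hat u$ be the type of degree $n+j$ corresponding to $u$.
Let $\hat\Lambda_{b,x}\in A_{\bar n}$ correspond to $\Lambda_{b,x}$ in the same way.
Put $\fc_{b,x}:=\sum_{u\in T_{b,x}}p^{\hat u}\fa^k$.

{\it Membership.}
We claim that, for every output word $b$,
\begin{equation}
q_b-\sum_x\hat\Lambda_{b,x}(P)\in\fm_b+\sum_x\fc_{b,x},
\label{member}
\end{equation}
where the sums run over the letters $x$ for which $b$ is $x$-special.
It suffices to check this after localizing at each maximal ideal $\fp$ of $\OO$.

Let $v$ be any finite place over $\fp$.
An element of $\OO_\fp$ is a unit exactly when its absolute value at $v$ is $1$.
Since $\fa$ is invertible, some $P(x)$ generates $\fa_\fp$, and the letters that do so are exactly those of $\X_v$.
In particular, $\X_v$ depends only on $\fp$.
If $\max_x|P(x)|_v=1$, then $1\in\fa$ gives $\fa_\fp=\OO_\fp\supset\ZZ[P]$.
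We make three observations.

First, suppose that $b$ is $x$-special and $\X_v\ne\{x\}$.
Then $P(x)/P(x')\in\OO_\fp$ for some $x'\ne x$.
Since $T_{b,x}$ contains the monomials of $z_{x'}\Lambda_{b,x}$, we get $\hat\Lambda_{b,x}(P)\in(\fc_{b,x})_\fp$.

Second, suppose that $b$ is $x$-special and $\X_v=\{x\}$.
Then $(\fc_{b,x})_\fp$ is the ideal of $\OO_\fp$ generated by the values of the monomials of $\Gamma_{b,x}$.
We have $Q(y)\equiv\lambda_{i,y}(P)\pmod{J_x^2}$ and $Q(y_x)\equiv P(x)\equiv1\pmod{J_x}$.
The ideals $J_x$ and $J_x^2$ are generated by the values of the monomials of $Y$ and $Y^2$.
Expanding the product $q_b$ therefore gives $q_b-\hat\Lambda_{b,x}(P)\in(\fc_{b,x})_\fp$.

Third, suppose that the second case occurs for no $x$, so that (B4) applies at every $v$ over $\fp$.
If its second alternative holds at one of these places, then $(\fm_b)_\fp=\OO_\fp$, which contains $q_b$.
Otherwise, let $f:=[\OO_K:\OO]$.
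For large $n$, every $v$ over $\fp$ has $|q_b/f|_v\le|p^t|_v$ for some $t\in\supp B_b$.
Since $\OO_K$ is a Dedekind domain, $q_b/f\in\OO_K(\fm_b)_\fp$.
As $f\OO_K\subset\OO$, we again get $q_b\in(\fm_b)_\fp$.

The second case occurs for at most one $x$, so the three observations prove (\ref{member}).

{\it Reduction of the coefficients.}
By (\ref{member}) and Lemma \ref{order}, there are $G_{b,x,u}\in A_k$ such that
\[
C_b:=\sum_x\Big(\hat\Lambda_{b,x}+\sum_{u\in T_{b,x}}z^{\hat u}G_{b,x,u}\Big)
\]
satisfies (C1).
Fix a positive integer $\Delta$ with $\Delta P(x)/P(x')\in\OO$ for all $x,x'$.
For each $x$, we go through $T_{b,x}$ in order of increasing $|u|$ and reduce the coefficients of $G_{b,x,u}$ modulo $\Delta$ into $\{0,\dots,\Delta-1\}$.

The value removed at $u$ lies in $\Delta p^{\hat u}\fa^k$.
If $|u|<a_1$, this module is contained in $p^{\hat u'}\fa^k$, where $z^{u'}=z_{x'}z^u$ for some $x'\ne x$.
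We then pass the removed value to $G_{b,x,u'}$.
If $|u|=a_1$, the removed value lies in $\fm_b$ by (B5), and we discard it.
At the end, $C_b\ge0$ and (C1) still holds.

{\it Estimates.}
Each monomial in the part of $C_b$ belonging to $x$ has at most $a_1+k$ letters other than $x$, so it lies in the $2\delta_1$-corner.
Let $t_1$ be a type as in (B5).
At $\rho P$, the modulus of such a monomial is at most $2^{(\kappa-1)\delta_1n+o(n)}|\rho p^{t_1}|$.
The coefficients of this part sum to at most $2^{\delta_1n/2}$.
Thus (B5) implies (C2).

Finally, set $z_x=1$ again.
Every monomial $z^{u'}$ of $\sum_uz^{\hat u}G_{b,x,u}$ has coefficient $O(1)$ and is divisible by a monomial $z^u$ of $\Gamma_{b,x}$.
Below degree $\bar n/2$, this divisibility implies $\bar N_u\le\bar N_{u'}$.
By (\ref{demand}), the total of these coefficients over all $b$ is at most
\[
O(1/n)\,\bar N_{u'}\sum_u\theta_1^{|u|}=O(\bar N_{u'}/n),
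\]
and it is zero for $u'=0$.
Adding the first bound of (\ref{demand}) gives (C3) with $\theta:=(1+\theta_1)/2$, where $\theta_1$ is chosen in common for all singular letters.
\fin

\subsection{Proof of Lemmas: The Two Integral Corrections}\label{app:corr}

\pf{Proof of Lemma \ref{row}}
Identify $K\otimes\RR$ with the space of tuples $(a_\rho)_\rho$ satisfying $a_{\bar\rho}=\overline{a_\rho}$, equipped with the maximum norm.
Define $\xi_t\in K\otimes\RR$ by
\[
(\xi_t)_\rho:=\frac{\rho\zeta}{\rho p^t}\cdot\frac{B[t]\,|\rho p^t|}{B(|\rho P|)}.
\]
Then $\sum_tp^t\xi_t=\zeta$ and $\|\xi_t\|\le\epsilon B[t]$.
By assumption, we also have $\zeta=\sum_tp^t\xi'_t$ with $\xi'_t\in\fa^k$.

Take a spanning tree of $T$.
Its degrees are at most $|\X|^2$.
The elements $p^t(\xi_t-\xi'_t)$ sum to zero, so they are the divergence of a flow on the tree with values in $K\otimes\RR$.
For an edge $\{t,t'\}$,
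\[
p^t\fa^k\cap p^{t'}\fa^k=p^t\Big(\fa^k\cap\frac{P(x')}{P(x)}\fa^k\Big)
\]
for some $x,x'$.
The bracket is one of finitely many full lattices in $K\otimes\RR$.
We can therefore round the flow on this edge to an element of the left side, with an error equal to $p^t$ times a vector of norm $O(1)$.

Write the divergence of the rounded flow as $p^t(\xi''_t-\xi'_t)$.
Then $\xi''_t\in\fa^k$, $\sum_tp^t\xi''_t=\zeta$ and $\|\xi''_t-\xi_t\|=O(1)$.
The evaluation map from $A_k$ onto the free abelian group $\fa^k$ has a $\ZZ$-linear right inverse.
We fix one and let $G_t$ be the image of $\xi''_t$.
\fin

\pf{Proof of Lemma \ref{col}}
We first find a decomposition with complex coefficients.
The space $I_i\otimes\CC$ consists of the complex forms of degree $i$ that vanish at all points $\rho P$.
These are $[K:\QQ]$ distinct points of the hyperplane $Z=1$.
Lagrange interpolation therefore gives forms $\chi_\rho$ of degree $k-1$ that equal $1$ at $\rho P$ and vanish at the other points.

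Assign each monomial of $E$ to one of its divisors $z^t$ of degree $\bar n-k+1$.
This gives $E=\sum_tz^tS_t$ with $S_t\in A_{k-1}$.
Put $\mu_{t,\rho}:=\rho(p^t)S_t(\rho P)$, so that $\sum_t\mu_{t,\rho}=E(\rho P)=0$.
Let $\pi_\rho:=|\rho P|/\|\rho P\|_1$, and let $t_\rho$ be a type of degree $\bar n-k+1$ nearest to it.
Then
\begin{equation}
E=\sum_tz^t\Big(S_t-\sum_\rho S_t(\rho P)\chi_\rho\Big)
+\sum_{t,\rho}\mu_{t,\rho}\,\chi_\rho\Big(\frac{z^t}{\rho p^t}-\frac{z^{t_\rho}}{\rho p^{t_\rho}}\Big).
\label{split}
\end{equation}
Each bracket in the first sum lies in $I_{k-1}\otimes\CC$ and has norm $O(\|S_t\|)$.
We move one variable of $z^t$ into it.
We telescope each term of the second sum along a straight path from $t$ to $t_\rho$.
One step of the path contributes
\[
\frac{\mu_{t,\rho}}{\rho p^u}\,z^u\cdot
\chi_\rho\Big(\frac{z_x}{\rho P(x)}-\frac{z_{x'}}{\rho P(x')}\Big),
\]
and the factor after the dot lies in $I_k\otimes\CC$.

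We have thus written $E=\sum_uz^uE_u$ with $E_u\in I_k\otimes\CC$.
Each $E_u$ is a sum of polynomially many terms.
Each term has norm $O(\|S_t\|\,|\rho p^t|/|\rho p^u|)$ for some $t$ and $\rho$ such that, after normalization,
$u=(1-\lambda)t+\lambda\pi_\rho+O(1/n)$ with $0\le\lambda\le1$.
Stirling's formula and the convexity of relative entropy give
\[
\frac{N_t|\rho p^t|}{N_u|\rho p^u|}
\le n^{O(1)}2^{-\bar n(D(t\|\pi_\rho)-D(u\|\pi_\rho))}
\le n^{O(1)}2^{-\bar n\lambda D(t\|\pi_\rho)}.
\]

Let $u$ be outside the $(\delta_0/3)$-corners.
If no monomial assigned to $t$ lies in a $2\delta_1$-corner, then $\|S_t\|\le\nu N_t$.
Otherwise $\|S_t\|\le n^{O(1)}N_t$, and the normalized distance from $t$ to $u$ is bounded below by a positive constant, since $2\delta_1<\delta_0/4$.
In that case $\lambda$ is bounded below, and so is $D(t\|\pi_\rho)$ by Pinsker's inequality.
In both cases the term has norm at most $\nu N_u$.
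Taking real parts gives a real decomposition with $\|E_u\|\le\nu N_u$.

It remains to make the decomposition integral.
Let $\psi_1,\dots,\psi_h$ be a basis of $I_k$.
By the choice of $k$, $E$ is a combination of the $\psi_i$ with integer forms as multipliers.
The difference between our real decomposition and this integral one is a real syzygy of $(\psi_1,\dots,\psi_h)$.

The module of integral syzygies has finitely many homogeneous generators, by Hilbert's basis theorem.
The real syzygy is therefore a real linear combination of monomial multiples of these generators.
Round its coefficients to integers and add the result to the integral decomposition.
Each coordinate is affected by $O(1)$ of the monomial multiples.
We thus obtain an integral decomposition that differs from the real one by $O(1)$ in every coefficient.
Outside the corners, $N_u$ is exponentially large, so the bound $\|E_u\|\le\nu N_u$ is preserved.
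\fin

\end{document}
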